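# The Actor Need Not Fit Its Targets: Last-Iterate Convergence for Constrained MDPs without Policy Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Many policy optimization methods compute an improved target policy and then fit a parametric actor to it by maximum likelihood. Existing analyses pay for the fitting error at every iteration, so they need an actor that can represent every target. In particular, the augmented Lagrangian (`AL`) method of Lu et al. (2026a) for constrained Markov decision processes (CMDPs) needs a fitting error of $O(\varepsilon^{16})$. We show that this requirement can be removed. Suppose that the actor's last layer linearly approximates the actor's own reward, constraint and entropy action-values. Then, under a coverage condition weaker than theirs, the same update has an $\varepsilon$-optimal last iterate after $\tilde O(1/\varepsilon^2)$ gradient evaluations, however large the fitting errors are. The actor can be any network with a softmax head, its hidden layers can change arbitrarily between iterations, and only the convex problem for the head has to be solved. On linear CMDPs there is no error floor. Finally, we prove that this property characterizes the forward KL divergence: with any other smooth $f$-divergence, the method can stay at a policy with a constant optimality gap for all small step-sizes.

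## 1 Introduction

CMDPs (Altman, 1999) model agents that maximize a reward subject to safety or resource requirements. Standard primal-dual methods certify only a mixture of their iterates (Ding et al., 2020), whereas applications deploy one policy. This has led to methods with *last-iterate* guarantees (Ding et al., 2023; Mondal and Aggarwal, 2026; Lu et al., 2026a,b; Tran et al., 2026).

The method of Lu et al. (2026a) follows a template that is common in practice. It improves the policy state by state, and then projects the result onto the policy class by minimizing a forward KL divergence. We call this template *improve-then-project*. It also underlies `MPO` (Abdolmaleki et al., 2018), expert iteration (Anthony et al., 2017) and `SPMA` (Asad et al., 2024).

Analyses of projected updates treat the projection as an adversarial perturbation (Alfano et al., 2023; Asad et al., 2024; Lin et al., 2026; Lu et al., 2026a). They therefore assume *policy completeness*: every target must be within a small error $\epsilon_{\rm bias}$ of the policy class. Lu et al. (2026a) identify this dependence as a main limitation of their result. The assumption can fail by a constant on a linear problem with two states (Section 3.1). Nevertheless, their method reaches the optimum in experiments with fewer parameters than state-action pairs. Our objective is to determine *whether an improve-then-project method has to fit its targets at all*. We make the following contributions.

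**Contribution 1**: In Section 3, we prove that the projected Q-ascent update (`PPQA`) of Lu et al. (2026a) solves the `AL` subproblem without policy completeness. The projection can move the policy far, but it preserves the averages that determine its values. Moreover, each fitting error raises the entropy of the policy by the same amount, which bounds the total error. To our knowledge, the result is new even without constraints.

**Contribution 2**: In Section 4, we obtain an $\tilde O(1/\varepsilon^2)$ last-iterate rate for CMDPs. The previous analysis of this update gave $O(1/\varepsilon^6)$, and the best last-iterate rate that we know with function approximation is $\tilde O(1/\varepsilon^{3.5})$ (Lu et al., 2026b). Our guarantee covers non-linear actors without smoothness or Fisher non-degeneracy. It holds if *either* the value approximation error *or* the fitting error is small.

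**Contribution 3**: Lu et al. (2026a) remark that any $f$-divergence could be used for the projection. In Section 5, we prove that without completeness, the forward KL is the only smooth $f$-divergence for which our guarantee holds.

## 2 Problem Formulation & Background

Consider a finite CMDP with transition kernel $\mathcal P$, initial distribution $\rho$, discount factor $\gamma\in[0,1)$ and effective horizon $H:=1/(1-\gamma)$. Each state has at most $A$ actions, where $A\ge2$. The reward $r$ and the constraint rewards $c_1,\dots,c_m$ take values in $[0,1]$.

For a reward function $u$, the discounted value functions are $V_u^\pi$ and $Q_u^\pi$. The normalized discounted state distribution from a start distribution $\mu$ is $d^\pi_\mu$, and $d^\pi:=d^\pi_\rho$.

**Problem 1.** $\max_\pi V_r^\pi(\rho)$ subject to $V_{c_i}^\pi(\rho)\ge b_i$ for all $i\in[m]$.

We assume that Problem 1 is feasible and denote its value by $\mathrm{OPT}$. A policy is *$\varepsilon$-optimal* if its reward value is at least $\mathrm{OPT}-\varepsilon$ and it violates each constraint by at most $\varepsilon$.

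For a multiplier $\lambda\in\mathbb R^m$ and a penalty $\beta>0$, the `AL` subproblem is to maximize
$$G(\pi):=V_r^\pi(\rho)-\frac1{2\beta}\sum_{i=1}^m\big(y_i(\pi)^2-\lambda_i^2\big),\qquad y_i(\pi):=\big(\lambda_i+\beta\,(b_i-V^\pi_{c_i}(\rho))\big)_+ .$$
Its policy gradient is that of the *pseudo-reward* $\Gamma(\pi):=r+\sum_iy_i(\pi)\,c_i$. Let $\pi^G$ maximize $G$ over all policies, and set $G^*:=G(\pi^G)$ and $U^*:=1+\|y(\pi^G)\|_1$.

**Notation.** Inner products, norms, KL divergences and the Shannon entropy $h$ of policies are taken state by state, and $\mathbb E_d$ averages over $s\sim d$. For a function $f(s,a)$, let $\operatorname{osc}f(s):=\max_af(s,a)-\min_af(s,a)$. We write $V_h^\pi$ and $Q_h^\pi$ for the value functions of $\pi$ with the reward $h(\pi(\cdot|s))$.

## 3 Improve-then-Project Framework

We consider actors with a softmax head, $\pi_{\varphi,\theta}(a|s)\propto\exp\langle\varphi(s,a),\theta\rangle$. For log-linear policies, the features $\varphi$ are fixed. For a neural network, $\varphi$ is the last hidden layer and changes during training.

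> **Algorithm 1: `PPQA` for the `AL` subproblem**
>
> **Input**: any policy $\pi_0$, step-size $\eta$, number of iterations $K$.
>
> For $k=0,\dots,K-1$:
> 1. *Improve*: $p_k(\cdot|s)=\mathrm{Proj}_{\Delta}\big[\pi_k(\cdot|s)+\eta\,Q^{\pi_k}_{\Gamma(\pi_k)}(s,\cdot)\big]$, where $\mathrm{Proj}_\Delta$ is the Euclidean projection onto the simplex.
> 2. Choose features $\varphi_{k+1}$ by any rule.
> 3. *Project*: find an approximate minimizer $\theta_{k+1}$ of $\ell_k(\theta):=\mathbb E_{d^{\pi_k}}\mathrm{KL}(p_k\,\|\,\pi_{\varphi_{k+1},\theta})$, and set $\pi_{k+1}=\pi_{\varphi_{k+1},\theta_{k+1}}$.
>
> **Return**: $\pi_K$.

Step 1 is projected Q-ascent (Xiao, 2022) and uses one policy gradient evaluation. With fixed features, Algorithm 1 is the update of Lu et al. (2026a). As they do, we assume that value functions are evaluated exactly. Define the *fitting error* $e_k^2$ and the *step length* $x_k$ by
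$$e_k^2:=\ell_k(\theta_{k+1}),\qquad x_k^2:=\mathbb E_{d^{\pi_k}}\|p_k-\pi_k\|_1^2 .$$

We call a function $f$ *$(B,\epsilon_{\rm app})$-linear in $\varphi$ under $d$* if some $q=\langle\varphi,w\rangle$ satisfies
$$\max_s\operatorname{osc}q(s)\le B\qquad\text{and}\qquad\mathbb E_d\big[\operatorname{osc}(f-q)^2\big]\le\epsilon_{\rm app}^2 .$$

**Assumption 1** (Exploration). For some $C\ge1$, we have $\mathcal P(s'|s,a)\le C\rho(s')$ for all $s,a,s'$.

**Assumption 2** (Optimization Error). For all $k$, we have $\ell_k(\theta_{k+1})\le\inf_\theta\ell_k(\theta)+\epsilon_{\rm opt}$, where $\epsilon_{\rm opt}\le1$.

**Assumption 3** (Value Approximation). For all $k$ and all $u\in\{r,c_1,\dots,c_m,h\}$, the function $Q_u^{\pi_{k+1}}$ is $(B,\epsilon_{\rm app})$-linear in $\varphi_{k+1}$ under $d^{\pi_k}$.

Assumption 1 is due to Munos (2003). It follows, with $C=1/\rho_{\min}$, from the condition $\min_s\rho(s)\ge\rho_{\min}>0$ of Lu et al. (2026a). Unlike $1/\rho_{\min}$, the constant $C$ need not grow with the number of states.

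Assumption 2 is their optimization assumption, imposed only on the head. It concerns a convex problem even for a deep network.

Assumption 3 is a last-layer version of compatible function approximation (Sutton et al., 1999; Agarwal et al., 2021). It includes the entropy, as do the corresponding assumptions for regularized last-iterate methods. Taking $q=0$ shows that it always holds with $B=0$ and $\epsilon_{\rm app}=H(1+\log A)$.

### 3.1 What the Projection Preserves

We first show that the fitting error can be large even when the step is short and $\epsilon_{\rm app}=\epsilon_{\rm opt}=0$.

**Example.** Take $\gamma=0$, no constraints, two equally likely states and actions $a\in\{0,1\}$. The only feature is the reward, with $r(s_1,a)=\varsigma a$ and $r(s_2,a)=a$. Start from $\theta_0=-1/\varsigma$, fix any $\eta\in(0,1)$, and let $\varsigma\to0$.

The target probabilities of action $1$ tend to $1/(1+e)$ at $s_1$ and to $\eta/2$ at $s_2$. The exact projection has the same mean feature as the target, so $\pi_1(1|s_2)\to\eta/2$. Hence $\theta_1$ stays bounded and $\pi_1(1|s_1)\to1/2$. Therefore
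$$\min_\theta\ell_0(\theta)\to\tfrac12\,\mathrm{KL}\big(\tfrac1{1+e}\,\big\|\,\tfrac12\big)>0.05 .$$

Thus $\epsilon_{\rm bias}$ can be an absolute constant for every step-size, and consecutive policies can be far apart. The next lemma states what the projection does preserve.

**Lemma 1.** *Fix a state distribution $d$, a target $p$ and features $\varphi$, and let $\ell(\theta):=\mathbb E_d\mathrm{KL}(p\|\pi_{\varphi,\theta})$. Suppose that $\pi=\pi_{\varphi,\theta}$ satisfies $\ell(\theta)\le\inf\ell+\epsilon_{\rm opt}$ with $\epsilon_{\rm opt}\le1$. Then:*

1. *Every $f$ that is $(B,\epsilon_{\rm app})$-linear in $\varphi$ under $d$ satisfies*
$$|\mathbb E_d\langle f,\pi-p\rangle|\le B\sqrt{\epsilon_{\rm opt}}+\epsilon_{\rm app}\min\{1,\sqrt{\ell(\theta)}\}.$$
2. $\ell(\theta)\le\mathbb E_d[h(\pi)-h(p)]+3(2+\log A)\sqrt{\epsilon_{\rm opt}}$.

For exact minimizers, these are the classical moment-matching and maximum-entropy properties of exponential families (Csiszár, 1975). Part 1 bounds the damage to the values by a *product* of two errors. Part 2 says that a large fitting error must raise the entropy.

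Part 2 does not telescope directly, because the weights $d^{\pi_k}$ change with $k$. We therefore use the discounted entropy $Z_k:=V_h^{\pi_k}(\rho)/H\in[0,\log A]$. Let
$$B':=B+3(2+\log A),\qquad\xi_k:=B'\sqrt{\epsilon_{\rm opt}}+\epsilon_{\rm app}e_k .$$

**Lemma 2** (Entropy Budget). *Under Assumptions 2 and 3, for every $\nu\in(0,1]$ and every $k$,*
$$e_k^2\le Z_{k+1}-Z_k+\tfrac12\big(H\log A+\log\tfrac1\nu\big)\,x_k+\nu+\xi_k .$$

When $\xi_k=0$, summing over $k$ shows that the long-run average fitting error is nearly linear in the average step length. Large jumps, such as the one in the example, must be rare.

### 3.2 Solving the `AL` Subproblem

Fix an accuracy $\delta\in(0,1]$ and any $N>0$ with $N^2\ge2(U^*)^2/\delta^2+4m\beta/\delta$. Define
$$D:=CH,\qquad\nu:=\frac1{AD^2H^6N^2},\qquad\Lambda:=H\log A+\log\frac1\nu,\qquad\kappa:=\frac1{16\Lambda\sqrt{AD}} .$$

**Theorem 1.** *Suppose that Assumptions 1–3 hold and that $B'\sqrt{\epsilon_{\rm opt}}\le\kappa\nu/(2HN)$. Suppose also that at each iteration, at least one of the following holds:*
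$$\text{(a)}\ \ \epsilon_{\rm app}\le\frac{\kappa\sqrt\nu}{HN},\qquad\qquad\text{(b)}\ \ \epsilon_{\rm app}\,e_k\le\frac{\kappa\nu}{2HN}.$$
*Then Algorithm 1 with $\eta=2\kappa\nu DH/\delta$ satisfies*
$$G^*-G(\pi_K)\le120\,\delta\qquad\text{for every }K\ge\frac{\log(1/\nu)}{\kappa\nu}.$$

*Proof Sketch:* We apply the performance difference lemma with the *old* state distribution and the *new* action-values. Lemma 1 then lets us replace $\pi_{k+1}$ by $p_k$, so the values move by $O(x_k)$ even if the policy jumps.

However, the target $p_k$ was computed from the old action-values. The mismatch costs $O(x_ke_k)$, which can exceed the gain, so $G$ need not increase. We pay for this cost with Lemma 2, through the potential
$$\Phi_k:=\log\big(G^*-G(\pi_k)+\delta\big)-4\kappa Z_k .$$
The logarithm accounts for the size of the pseudo-reward, whose square grows linearly with the gap. The potential decreases whenever the gap is at least $80\delta$. Since $Z_k$ is bounded, this controls the last iterate. The full proof is in Appendix C. ∎

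Case (a) places no restriction on the fitting errors. The bound does not depend on the number of states or parameters, or on the conditioning of the features.

The proof uses only two properties of Step 1, stated as (P1) and (P2) in Appendix C. They also hold for the conservative step that moves a fraction $\min\{1,\eta g(s)/2\}$ toward a greedy action, where $g(s)$ is the largest advantage at $s$.

## 4 Instantiating the Framework

### 4.1 Putting Everything Together

Theorem 1 holds for every $(\lambda,\beta)$, so it implements the oracle in the `AL` framework of Lu et al. (2026a). Our rate uses a single outer iteration with a large penalty.

By linear programming duality, Problem 1 has an optimal multiplier $\lambda^*\ge0$. Let $R\ge\|\lambda^*\|_2$. If one policy satisfies all constraints with slack $\zeta>0$, we may take $R=H/\zeta$. In the error conditions below, $\tilde O$ means that a sufficiently small multiple suffices. The multiple is inverse polynomial in $A,B',C,H,m,R+1$ and $\log(e/\varepsilon)$.

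**Corollary 1.** *Let $m\ge1$ and $\varepsilon\in(0,1]$. Suppose that Assumptions 1–3 hold with $\epsilon_{\rm opt}=\tilde O(\varepsilon^6)$, and that*
$$\epsilon_{\rm app}^2=\tilde O(\varepsilon^4)\qquad\text{or}\qquad\epsilon_{\rm app}^2\,\sup_ke_k^2=\tilde O(\varepsilon^6).$$
*Run Algorithm 1 as in Theorem 1, with $\lambda=0$, $\beta=2(R+1)/\varepsilon$, $\delta=\varepsilon/120$ and $N=350\sqrt m\,(R+1)/\varepsilon$. Then every iterate after the first*
$$\tilde O\big(m\,(R+1)^2A^{3/2}C^{5/2}H^{19/2}/\varepsilon^2\big)$$
*gradient evaluations is $\varepsilon$-optimal for Problem 1.*

A CMDP is *linear* in features $\varphi$ if $r$, each $c_i$ and each $\mathcal P(s'|\cdot,\cdot)$ are linear functions of $\varphi$ (Jin et al., 2020).

**Corollary 2.** *Under Assumptions 1 and 2 with $\epsilon_{\rm opt}=\tilde O(\varepsilon^6)$, the conclusion of Corollary 1 holds in each of the following cases.*

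1. *The CMDP is linear in $\varphi$, and each $\varphi_k$ contains the coordinates of $\varphi$. No bound on the fitting error is needed.*
2. *The CMDP is arbitrary, and $\inf_\theta\ell_k(\theta)\le\epsilon_{\rm bias}=\tilde O(\varepsilon^6)$ for all $k$.*

The first case covers log-linear policies and networks with a skip connection from $\varphi$ to the head. The second case is the setting of Lu et al. (2026a).

### 4.2 Projecting a Mixture Policy

If the projection uses the target's own state distribution, then neither coverage nor the entropy condition is needed.

**Proposition 1.** *Let $\bar\pi$ be any mixture policy, with discounted state distribution $d$. Let $\pi=\pi_{\varphi,\theta}$ maximize, up to $\epsilon_{\rm opt}\le1$, the expected log-likelihood under the discounted state-action distribution of $\bar\pi$. If $Q_u^\pi$ is $(B,\epsilon_{\rm app})$-linear in $\varphi$ under $d$, then*
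$$|V_u^\pi(\rho)-V_u^{\bar\pi}(\rho)|\le H\big(B\sqrt{\epsilon_{\rm opt}}+\epsilon_{\rm app}\big).$$

Hence one logistic regression transfers the guarantee of any primal-dual method to a single log-linear policy.

**Comparison to prior work:** The table lists last-iterate guarantees with function approximation. Each paper measures its error in its own way, and Mondal and Aggarwal (2026) count samples rather than exact evaluations.

| Method | Policy class | Rate | Error condition | Other conditions |
|---|---|---|---|---|
| Ding et al. (2023) | log-linear | $\varepsilon^{-6}$ | value error $\varepsilon^8$ | one constraint |
| Mondal and Aggarwal (2026) | smooth | $\varepsilon^{-4}$ | value error $\varepsilon^6$ | one constraint, Fisher non-degeneracy |
| Lu et al. (2026a) | log-linear | $\varepsilon^{-6}$ | fitting error $\varepsilon^{16}$ | $\rho_{\min}>0$ |
| Lu et al. (2026b) | log-linear | $\varepsilon^{-3.5}$ | value error $\varepsilon^4$ | evaluation on a coreset |
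| Corollary 1 | any softmax head | $\varepsilon^{-2}$ | squared value error $\varepsilon^4$, **or** fitting error $\varepsilon^6$ | Assumption 1 |

The first, second and fourth methods take natural gradient steps in parameter space and do not need Assumption 1. Tran et al. (2026) study the different setting of online exploration.

Outside CMDPs, Sherman et al. (2025) avoid closure assumptions by solving the mirror descent step within the policy class, under variational gradient dominance. Ghosh et al. (2020) view policy gradient as improvement followed by projection. Chan et al. (2022) show that reducing the forward KL need not improve the policy.

The idea that matching features matches values comes from imitation learning (Abbeel and Ng, 2004; Ziebart et al., 2010). Moulin et al. (2025) use it under linear $Q^\pi$-realizability, and Proposition 1 is a maximum-likelihood version of their argument. That argument does not give Theorem 1, because Algorithm 1 projects under the old policy's state distribution. The entropy budget handles this mismatch.

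## 5 Handling Other Divergences

Let $f\in C^2(0,\infty)$ satisfy $f(1)=0$ and $f''>0$, and define $D_f(p\|\pi):=\sum_a\pi(a)f\big(p(a)/\pi(a)\big)$. This divergence is a multiple of the forward KL exactly when $\chi f''(\chi)$ is constant in $\chi$. The reverse KL, Hellinger, chi-squared and Jensen–Shannon divergences are not of this form.

Up to scale, all these divergences agree to second order. One might therefore expect them to behave alike for small step-sizes. They do not, because a short additive step can change a small probability by a constant factor.

**Theorem 2.** *Suppose that $\chi f''(\chi)$ is not constant. Then there exist $A$, $c_f>0$ and $\eta_f>0$ such that the following holds for every $\eta\in(0,\eta_f]$. There is an unconstrained linear MDP with $\gamma=0$, $C=1$, four states, at most $A$ actions per state and two features, together with a log-linear policy $\pi_0$, such that:*

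1. *$V_r^{\pi_0}(\rho)\le\mathrm{OPT}-c_f$;*
2. *$\pi_0$ is the unique global minimizer of $\mathbb E_\rho D_f(p_0\|\pi_{\varphi,\theta})$, where $p_0$ is the target in Step 1 of Algorithm 1.*

With exact $D_f$ projections, Algorithm 1 therefore never leaves $\pi_0$. With the forward KL, Theorem 1 shows that on the same instances the limiting gap tends to zero with $\eta$.

## 6 Conclusion

We showed that an actor trained by maximum likelihood does not have to represent its targets. It suffices that its last layer represents its own action-values. This removes the projection bias from the `AL` method for CMDPs, extends its guarantee to non-linear actors, and gives an $\tilde O(1/\varepsilon^2)$ last-iterate rate. No other smooth $f$-divergence has this property.

Theorem 1 still uses exact evaluations and a coverage constant, and we have not optimized its polynomial factors. We do not know whether its rate is tight, or whether the condition on $Q_h$ can be dropped.

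---

# Supplementary material

## A External Results

**(F1)** (Kakade and Langford, 2002.) For policies $\pi,\pi'$, a fixed reward $u$ and a start distribution $\mu$,
$$V_u^{\pi'}(\mu)-V_u^\pi(\mu)=H\,\mathbb E_{d^\pi_\mu}\langle Q_u^{\pi'},\pi'-\pi\rangle=H\,\mathbb E_{d^{\pi'}_\mu}\langle Q_u^{\pi},\pi'-\pi\rangle .$$

**(F2)** For distributions $p,\pi$, we have $|\langle f,p-\pi\rangle|\le\frac12\operatorname{osc}f\cdot\|p-\pi\|_1$. Pinsker's inequality gives $\|p-\pi\|_1^2\le2\,\mathrm{KL}(p\|\pi)$.

**(F3)** (Altman, 1999.) If a mixture policy has discounted state-action distribution $d(s)p(a|s)$, then the stationary policy $p$ has the same distribution. The value vectors $v^\pi:=(V_r^\pi(\rho),V^\pi_{c_1}(\rho),\dots,V^\pi_{c_m}(\rho))$ form a convex polytope.

**(F4)** (Nesterov, 2004, Theorem 2.1.5.) If $F$ is concave with $\beta$-Lipschitz gradient, then
$$F(v)\le F(v')+\langle\nabla F(v'),v-v'\rangle-\tfrac1{2\beta}\|\nabla F(v)-\nabla F(v')\|_2^2 .$$

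## B Proofs for the Projection

### B.1 Proof of Lemma 1

*Part 1.* Let $q=\langle\varphi,w\rangle$ be the approximation of $f$. The function $t\mapsto\ell(\theta+tw)$ has derivative $j:=\mathbb E_d\langle q,\pi-p\rangle$ at $t=0$. Its second derivative is an average of variances of $q$, so it is at most $B^2/4$. By near-optimality of $\theta$,
$$-\epsilon_{\rm opt}\le tj+t^2B^2/8\qquad\text{for all }t\in\mathbb R.$$
Hence $|j|\le B\sqrt{\epsilon_{\rm opt}}$. By (F2) and the Cauchy–Schwarz inequality,
$$|\mathbb E_d\langle f-q,\pi-p\rangle|\le\epsilon_{\rm app}\big(\tfrac14\mathbb E_d\|\pi-p\|_1^2\big)^{1/2}\le\epsilon_{\rm app}\min\{1,\sqrt{\ell(\theta)}\}.$$
Adding the two bounds proves Part 1.

*Part 2.* Let $J(t):=\ell(t\theta)$ and $L:=2+\log A$. The logits $\langle\varphi,\theta\rangle$ equal $\log\pi$ up to a function of the state. Therefore
$$J'(1)=\mathbb E_d\langle\log\pi,\pi-p\rangle=\ell(\theta)+\mathbb E_d[h(p)-h(\pi)].$$
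It remains to show that $J'(1)\le3L\sqrt{\epsilon_{\rm opt}}$.

Let $\pi^t:=\pi_{\varphi,t\theta}$. Then $J''(t)=t^{-2}\,\mathbb E_d\mathrm{Var}_{a\sim\pi^t}(\log\pi^t(a))$. The variable $X=-\log\pi^t(a)$ is nonnegative and satisfies $\Pr(X>\log A+z)\le e^{-z}$ for $z\ge0$. Hence
$$\mathbb EX^2\le\log^2A+2\log A+2\le L^2,$$
and $J''\le4L^2$ on $[1/2,1]$. For $\tau\in(0,1/2]$, it follows that
$$-\epsilon_{\rm opt}\le J(1-\tau)-J(1)\le-\tau J'(1)+2L^2\tau^2 .$$
Take $\tau=\sqrt{\epsilon_{\rm opt}}/L$, or let $\tau\to0$ if $\epsilon_{\rm opt}=0$. ∎

### B.2 Proof of Lemma 2

Write $\pi=\pi_k$, $\pi'=\pi_{k+1}$, $p=p_k$ and $d=d^{\pi_k}$. Apply (F1) with the fixed reward $u=h(\pi')$. Since $V_u^\pi(\rho)-V_h^\pi(\rho)=H\,\mathbb E_d[h(\pi')-h(\pi)]$, we obtain
$$Z_{k+1}-Z_k=\underbrace{\mathbb E_d\big[h(\pi')-h(p)+\langle Q_h^{\pi'},\pi'-p\rangle\big]}_{\text{projection}}+\underbrace{\mathbb E_d\big[h(p)-h(\pi)+\langle Q_h^{\pi'},p-\pi\rangle\big]}_{\text{improvement}} .$$
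By both parts of Lemma 1, the projection term is at least $e_k^2-\xi_k$.

For the improvement term, fix a state and let $t=\frac12\|p-\pi\|_1$. There are distributions $q_0,q_1,q_2$ with
$$\pi=(1-t)q_0+tq_1,\qquad p=(1-t)q_0+tq_2 .$$
The binary entropy of $t$ is at most $t\log(e/t)$. Hence
$$h(\pi)\le(1-t)h(q_0)+t\log A+t\log(e/t),\qquad h(p)\ge(1-t)h(q_0).$$
The tangent at $\nu$ to the concave function $t\log(e/t)$ gives $t\log(e/t)\le\nu+t\log(1/\nu)$.

Moreover, $\operatorname{osc}Q_h^{\pi'}\le\gamma H\log A$ and $1+\gamma H=H$. By (F2), the integrand of the improvement term is therefore at least $-t\,(H\log A+\log(1/\nu))-\nu$. The bound $\mathbb E_d\,t\le x_k/2$ completes the proof. ∎

## C Proof of Theorem 1

Fix an iteration $k$ and drop its index. Primes denote iteration $k+1$. Write $d=d^\pi$ and $\Gamma=\Gamma(\pi)$, and define
$$\Delta:=G^*-G(\pi),\qquad z:=\Delta+\delta,\qquad U:=1+\|y(\pi)\|_1,\qquad I:=\mathbb E_d\langle Q_\Gamma^\pi,p-\pi\rangle .$$
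Since $N^2\ge2$ and $A\ge2$, we have $\nu\le1/4$ and $\kappa\le1/40$. The step-size can be written as
$$\eta=\frac{2\kappa}{ADH^5N^2\delta}.\tag{1}$$

Let $\mu$ be either $\rho$ or some $\mathcal P(\cdot|s,a)$. By Assumption 1, every state marginal of every policy $\tilde\pi$ started from $\mu$ is at most $C\rho$. Since $\rho\le Hd$, we get
$$d^{\tilde\pi}_\mu\le D\,d.\tag{2}$$

**Step 1: the size of the pseudo-reward.** We have $G(\pi)=F(v^\pi)$, where $F$ is concave, linear in its first coordinate, and has the $\beta$-Lipschitz gradient $(1,y)$.

By (F3) and the optimality of $\pi^G$, we have $\langle\nabla F(v^{\pi^G}),v^\pi-v^{\pi^G}\rangle\le0$. Thus (F4) gives $\|y(\pi)-y(\pi^G)\|_2^2\le2\beta\Delta$. Also, $|y_i(\pi)-y_i(\pi^G)|\le\beta H$ for each $i$. By the choice of $N$,
$$U^2\le2(U^*)^2+4m\beta\Delta\le N^2\delta z,\qquad U\le U^*+m\beta H\le N^2\delta H.\tag{3}$$
Concavity and (F1) give
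$$\Delta\le\langle\nabla F(v^\pi),v^{\pi^G}-v^\pi\rangle=H\,\mathbb E_{d^{\pi^G}}\langle Q^\pi_\Gamma,\pi^G-\pi\rangle,\qquad\text{and}\qquad\Delta\le UH.\tag{4}$$

**Step 2: the improvement step.** At each state, $p$ maximizes $\langle Q^\pi_\Gamma,q-\pi\rangle-\frac1{2\eta}\|q-\pi\|_2^2$ over distributions $q$. The optimality condition gives $\|p-\pi\|_2^2\le\eta\langle Q^\pi_\Gamma,p-\pi\rangle$. Hence
$$\|p-\pi\|_1^2\le A\eta\,\langle Q_\Gamma^\pi,p-\pi\rangle.\tag{P1}$$
Comparing $p$ with $\pi+\alpha(q-\pi)$, for any distribution $q$ and $\alpha\in[0,1]$, gives
$$\langle Q_\Gamma^\pi,p-\pi\rangle\ge\alpha\langle Q_\Gamma^\pi,q-\pi\rangle-\alpha^2/\eta.\tag{P2}$$

Take $q=\pi^G$ and $\alpha=\eta\Delta/(2H)$, which is at most $1$ by (1), (3) and (4). Average (P2) under $d^{\pi^G}$. Its left side is nonnegative at every state, so (2) and (4) give $DI\ge\eta\Delta^2/(4H^2)$.

Define $\omega:=\sqrt{\eta I/D}$. The last inequality and (P1) become
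$$\omega\ge\kappa\nu\,\Delta/\delta,\qquad x^2\le A\eta I=AD\omega^2.\tag{5}$$
In particular, $z\le\delta(\omega+\kappa\nu)/(\kappa\nu)=2DH(\omega+\kappa\nu)/\eta$. Therefore
$$\frac{HI}{2z}\ge\frac{\omega^2}{4(\omega+\kappa\nu)}\ge\frac{\omega-\kappa\nu}4.\tag{6}$$

**Step 3: the change in the values.** Let $u\in\{r,c_1,\dots,c_m\}$. By (F1) and Part 1 of Lemma 1,
$$\big|V_u^{\pi'}(\rho)-V_u^\pi(\rho)-H\,\mathbb E_d\langle Q_u^{\pi'},p-\pi\rangle\big|\le H\xi.\tag{7}$$
By (F2), it follows that
$$|V_u^{\pi'}(\rho)-V_u^\pi(\rho)|\le\tfrac12H^2x+H\xi.\tag{8}$$

Next, fix $(s,a)$ and let $\mu=\mathcal P(\cdot|s,a)$. Then $Q_u^{\pi'}(s,a)-Q_u^\pi(s,a)=\gamma\big(V_u^{\pi'}(\mu)-V_u^\pi(\mu)\big)$. By (F1), (F2), (2) and the triangle inequality through $p$,
$$|Q_u^{\pi'}(s,a)-Q_u^\pi(s,a)|\le\tfrac12H^2\big(D\,\mathbb E_d\|\pi'-\pi\|_1^2\big)^{1/2}\le\tfrac12H^2\sqrt D\,(x+\sqrt2\,e).\tag{9}$$

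**Step 4: the change in the gap.** Smoothness of $F$ gives
$$G(\pi')-G(\pi)\ge V_\Gamma^{\pi'}(\rho)-V_\Gamma^\pi(\rho)-\frac\beta2\sum_{i=1}^m\big(V_{c_i}^{\pi'}(\rho)-V_{c_i}^\pi(\rho)\big)^2 .$$
Apply (7) and (9) to the linear term, and (8) to the quadratic term. This yields
$$z'\le z-HI+\underbrace{\tfrac12H^3\sqrt D\,Ux^2+\tfrac14m\beta H^4x^2}_{T_1}+\underbrace{H^3\sqrt{D/2}\;Uxe}_{T_2}+\underbrace{HU\xi+m\beta H^2\xi^2}_{T_3}.$$

We bound the three terms using (1), (3), $x^2\le A\eta I$ and $m\beta\le N^2\delta/4$. First,
$$T_1\le\frac{\kappa I}{H\sqrt D}+\frac{\kappa I}{8HD}\le\frac{HI}4 .$$
Second, by Young's inequality,
$$T_2\le\frac{HI}4+\frac{A\eta DH^5}2\,U^2e^2\le\frac{HI}4+\kappa ze^2 .$$
Third, in both cases (a) and (b) of the theorem,
$$HN\xi\le\kappa(\nu+\sqrt\nu\,e)\le\tfrac\kappa2(3\nu+e^2).\tag{10}$$
The first inequality in (10) also gives $\frac14(HN\xi)^2\le\frac\kappa2(\nu+e^2)$. Since $\delta\le z$,
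$$T_3\le z\big(HN\xi+\tfrac14(HN\xi)^2\big)\le\kappa z\,(2\nu+e^2).$$

Combining these bounds with (6) and $\log(z'/z)\le(z'-z)/z$, we obtain
$$\log z'-\log z\le-\tfrac14\omega+\tfrac94\kappa\nu+2\kappa e^2.\tag{11}$$

**Step 5: the potential.** By (10), we have $\xi\le\frac12(\nu+e^2)$. Lemma 2 then gives
$$e^2\le2(Z'-Z)+\Lambda x+3\nu .$$
By (5) and the definition of $\kappa$, we have $2\kappa\Lambda x\le\omega/8$. Substitute both bounds into (11). With $\Phi_k=\log z_k-4\kappa Z_k$, and using (5) once more,
$$\Phi_{k+1}-\Phi_k\le-\frac{\omega_k}8+9\kappa\nu\le\kappa\nu\Big(9-\frac{\Delta_k}{8\delta}\Big).$$

If $\Delta_k\ge80\delta$, then $\Phi_{k+1}\le\Phi_k-\kappa\nu$. Otherwise $\Phi_k\le\log(81\delta)$, and so $\Phi_{k+1}\le\log(81\delta)+9\kappa\nu$. By induction,
$$\Phi_K\le\max\big\{\Phi_0-K\kappa\nu,\ \log(81\delta)+9\kappa\nu\big\}.$$

By (3) and (4), we have $z_0\le\delta(1+N^2H^2)\le\delta/\nu$. So for $K\ge\log(1/\nu)/(\kappa\nu)$, the first term in the maximum is at most $\log\delta$. Finally, $4\kappa Z_K\le4\kappa\log A\le1/4$ and $9\kappa\nu\le0.06$. Hence
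$$\Delta_K\le z_K\le81\exp(0.31)\,\delta\le120\,\delta.\qquad∎$$

## D Proofs for Section 4

**Proof of Corollary 1.** Let $\iota(\pi)$ be the Euclidean norm of the vector of violations $\big((b_i-V^\pi_{c_i}(\rho))_+\big)_{i\in[m]}$. With $\lambda=0$, we have $G(\pi)=V_r^\pi(\rho)-\frac\beta2\iota(\pi)^2$, so $G^*\ge\mathrm{OPT}$. Duality gives $V_r^\pi(\rho)\le\mathrm{OPT}+R\,\iota(\pi)$ for every policy. Hence
$$G(\pi)\le\mathrm{OPT}+R\,\iota(\pi)-\tfrac\beta2\iota(\pi)^2.\tag{12}$$

Applying (12) to $\pi^G$ gives $\|y(\pi^G)\|_2=\beta\,\iota(\pi^G)\le2R$. Thus $U^*\le2\sqrt m\,(R+1)$, and
$$\frac{2(U^*)^2}{\delta^2}+\frac{4m\beta}\delta\le\frac{(115200+960)\,m(R+1)^2}{\varepsilon^2}\le N^2 .$$

As functions of $\varepsilon$, we have $N=\Theta(1/\varepsilon)$ and $\nu=\Theta(\varepsilon^2)$, while $1/\kappa$ is logarithmic. The error conditions of the corollary are therefore the squares of those in Theorem 1. The number of iterations is
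$$\frac{\log(1/\nu)}{\kappa\nu}=16\,\Lambda\log(1/\nu)\,A^{3/2}D^{5/2}H^6N^2,$$
which is the stated bound.

From that iteration on, $G(\pi_K)\ge\mathrm{OPT}-\varepsilon$. This gives $V_r^{\pi_K}(\rho)\ge\mathrm{OPT}-\varepsilon$. If $\iota:=\iota(\pi_K)$ exceeded $\varepsilon$, then $\frac\beta2\iota^2>(R+1)\iota>R\iota+\varepsilon$, which would contradict (12). ∎

**Proof of Corollary 2.** In a linear CMDP, $(s,a)\mapsto\sum_{s'}\mathcal P(s'|s,a)V(s')$ is linear in $\varphi$ for every function $V$. Hence, for every policy, $Q_r^\pi$ and $Q_{c_i}^\pi$ are linear in $\varphi$, and $Q_h^\pi$ is linear up to a function of the state. Assumption 3 thus holds with $\epsilon_{\rm app}=0$ and $B=H(1+\log A)$.

In the second case, take $B=0$ and $\epsilon_{\rm app}=H(1+\log A)$, and use $e_k^2\le\epsilon_{\rm bias}+\epsilon_{\rm opt}$. ∎

**Proof of Proposition 1.** Let $p$ be the stationary policy given by (F3). It has the same values as $\bar\pi$, and $d^p=d$. The negative log-likelihood equals $\mathbb E_d\mathrm{KL}(p\|\pi_{\varphi,\theta})$ up to a constant. By (F1),
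$$V_u^\pi(\rho)-V_u^p(\rho)=H\,\mathbb E_d\langle Q_u^\pi,\pi-p\rangle .$$
Part 1 of Lemma 1 completes the proof. ∎

## E Proof of Theorem 2

Define $\psi(\chi):=\chi f'(\chi)-f(\chi)-f'(1)$. Then $\psi(1)=0$ and $\psi'(\chi)=\chi f''(\chi)>0$. At a fixed state, write $\pi=\pi_{\varphi,\theta}$ and $\chi_a=p(a)/\pi(a)$. Differentiating in $\theta$ gives
$$\nabla D_f=-\mathrm{Cov}_{a\sim\pi}\big(\psi(\chi_a),\varphi(a)\big),\qquad\nabla^2D_f=\sum_a\Big[\chi_a\psi'(\chi_a)\frac{\nabla\pi(a)\nabla\pi(a)^\top}{\pi(a)}-\psi(\chi_a)\nabla^2\pi(a)\Big].\tag{13}$$

By hypothesis, $\psi$ is not affine. So there are $\chi_+>1>\chi_->0$ for which the positive slopes $\psi_\pm:=\psi(\chi_\pm)/(\chi_\pm-1)$ differ. Let $\sigma:=\operatorname{sign}(\psi_+-\psi_-)$.

**Step 1: the instance.** The constants $t,\tau\in(0,1/2)$ and $n\in\mathbb N$ are chosen below and depend only on $f$. There are four states.

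- State 1 has a *default* action with reward $(1+\sigma)/2$ and one action with reward $(1-\sigma)/2$. It also has $n$ actions with reward $1/2+t$ and $n$ actions with reward $1/2-t$.
- State 2 has a default action with reward $1/2+\sigma\tau$ and one action with reward $1/2-\sigma\tau$.
- State 3 has two actions with rewards $0$ and $1$, and $\pi_0=(1/2,1/2)$.
- State 4 has two actions with reward $1/2$, and $\pi_0=(1/3,2/3)$.

In states 1 and 2, each non-default action has probability
$$\pi_0(a)=\eta\,\frac{r(a)-1/2}{\chi_\pm-1},$$
where $\pm$ is the sign of $r(a)-1/2$. The default action has the remaining probability.

The features are $\varphi=(r,\log\pi_0)$, so $\pi_0$ corresponds to $\theta_0=(0,1)$. All transitions equal $\rho$, which is chosen in Step 2, so $C=1$. Since $\gamma=0$, transitions do not affect the values. Here linearity means that $Q_r^\pi=r$ is the first feature and $Q^\pi_h$ does not depend on the action, so $\epsilon_{\rm app}=0$. Appending a constant feature makes the transitions linear too, without changing the policy class.

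The rewards average to $1/2$ in every state. For small $\eta$, the vector $\pi_0+\eta(r-1/2)$ is positive, so it equals the target $p_0$. In particular, $p_0(a)/\pi_0(a)=\chi_\pm$ for the non-default actions of states 1 and 2.

**Step 2: $\theta_0$ is stationary.** For each state, define the rescaled negative gradient at $\theta_0$,
$$g_s(\eta):=\Big(\frac{\mathrm{Cov}(\psi(\chi_a),r)}{\eta},\ \frac{\mathrm{Cov}(\psi(\chi_a),\log\pi_0)}{\eta\log\eta}\Big).$$
We have $g_4(\eta)=0$. As $\eta\to0$, we have $g_3(\eta)\to g_3:=(f''(1)/2,\,0)$.

In states 1 and 2, write the covariance as $\sum_a\pi_0(a)\psi(\chi_a)(\varphi(a)-\mathbb E_{\pi_0}\varphi)$. The default action contributes $O(\eta^2\log(1/\eta))$. Every other action has $\pi_0(a)\psi(\chi_a)=\eta\psi_\pm(r(a)-1/2)$. Therefore
$$g_s(\eta)\to g_s:=\sum_{a\text{ non-default}}\psi_\pm\big(r(a)-\tfrac12\big)\,\big(r(a)-r(\text{default}),\ 1\big).$$
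Explicitly, for a vector $g_0$ that does not depend on $n$,
$$g_1=nt\Big((\psi_++\psi_-)t-\tfrac12|\psi_+-\psi_-|,\ \psi_+-\psi_-\Big)+g_0,\qquad g_2=\psi_{-\sigma}\,\tau\,(2\tau,\,-\sigma).$$

Choose $t$ small and then $n$ large, so that $g_1=(-\alpha_1,\sigma\alpha_2)$ with $\alpha_1,\alpha_2>0$. Then choose $\tau<\alpha_1/(2\alpha_2)$. Adding a positive multiple of $g_2$ to $g_1$ gives $(-\alpha_1+2\tau\alpha_2,\,0)$, which is a negative multiple of $g_3$. Hence $g_1+w_2g_2+w_3g_3=0$ for some $w_2,w_3>0$.

The vectors $g_2$ and $g_3$ are linearly independent. For small $\eta$, the equation
$$g_1(\eta)+w_2(\eta)g_2(\eta)+w_3(\eta)g_3(\eta)=0$$
therefore has a solution, and this solution converges to $(w_2,w_3)$.

Set $\rho\propto(1,w_2(\eta),w_3(\eta),1)$. Its entries are bounded below uniformly for small $\eta$, and $\theta_0$ is a stationary point of $\mathbb E_\rho D_f(p_0\|\pi_{\varphi,\theta})$. State 3 alone contributes $\rho(3)/2$ to the optimality gap of $\pi_0$. This proves the first claim.

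**Step 3: $\theta_0$ is the unique global minimizer.** The loss at $\theta_0$ is $O(\eta)$. Let $\mathcal B$ be the box $\|\theta-\theta_0\|_\infty\le1/\log(1/\eta)$.

The logit gap in state 3 is the first coordinate of $\theta$. The logit gap in state 4 is $\log2$ times the second coordinate. Outside $\mathcal B$, one of these two states therefore has $\|\pi_{\varphi,\theta}-p_0\|_1=\Omega(1/\log(1/\eta))$.

In these states, $D_f(p_0\|\cdot)$ is convex, has its minimum $0$ at $p_0$, and has curvature bounded below near $p_0$. All other terms are nonnegative. So the loss outside $\mathcal B$ is $\Omega(1/\log^2(1/\eta))$, which exceeds the loss at $\theta_0$ for small $\eta$.

Inside $\mathcal B$, the logits in states 1 and 2 change by $O(1)$. The non-default probabilities remain $\Theta(\eta)$, and all ratios $\chi_a$ stay in a fixed compact subset of $(0,\infty)$. For every action in these states,
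$$\nabla\pi(a)=O(\eta\log(1/\eta)),\qquad\nabla^2\pi(a)=O(\eta\log^2(1/\eta)).$$
By (13), states 1 and 2 contribute $O(\eta\log^2(1/\eta))$ to the Hessian.

In states 3 and 4, the ratios $\chi_a$ tend to $1$ uniformly on $\mathcal B$. Their Hessians converge uniformly to
$$f''(1)\,\mathrm{diag}\big(\tfrac14,0\big)\qquad\text{and}\qquad f''(1)\,\mathrm{diag}\big(0,\tfrac29\log^22\big).$$
For small $\eta$, the loss is therefore strictly convex on $\mathcal B$. Its stationary point $\theta_0$ is thus the unique global minimizer. ∎
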